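# A short proof of the Nouiehed–Ross conjecture on the Feldman bandit problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

One of $m$ Bernoulli arms wins with probability $\alpha$, the rest win with probability $\beta$, and a prior distribution is given for the location of the $\alpha$ arm. Nouiehed and Ross conjectured that always pulling an arm most likely to have the higher win probability maximizes the chance of $k$ or more wins in $n$ games. They established three cases by separate arguments, and Chen, Lin, and Zhang later settled the case of two arms. We prove the conjecture for all $m$, $k$, and $n$ by one short induction.

*Keywords:* Multi-armed bandit; myopic policy; stochastic order

2020 Mathematics Subject Classification: Primary 60G40; Secondary 62L05

## 1. Introduction

A player has $m\ge 2$ arms and pulls one of them in each of $n$ games. One arm wins with probability $\alpha$ and every other arm wins with probability $\beta$, independently of earlier games, where $\alpha\ne\beta$ are known numbers in $[0,1]$. The player has only a prior distribution for which arm is the $\alpha$ arm. Call an arm *good* if its win probability is $\max(\alpha,\beta)$, and write $T_n$ for the number of games won. Let $\pi$ be a policy that in each game pulls an arm whose posterior probability of being good is greatest, with ties broken arbitrarily.

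Feldman [1] proved for two arms, and Rodman [2] for any number, that $\pi$ maximizes $\mathbb E[T_n]$. Nouiehed and Ross [3] conjectured that $\pi$ maximizes $\mathbb P(T_n\ge k)$ for every $k$. They proved this for $k=1$, for $k=n$, and for $k=n-1$ with $m=2$. They also point to a continuous-time result for two arms by Presman and Sonin [4]. Chen, Lin, and Zhang [5] obtained the conjecture for $m=2$ and every $k$ from a theorem on general rewards and utilities. We know of no earlier proof of the full conjecture for $m\ge3$.

Our proof builds on this work. The recursion for the difference between the values of two opening moves goes back to Feldman. Proving monotonicity by means of unnormalized probabilities is a method that [5] credits to Rodman, and [5] combines these two ideas for two arms. We use unnormalized probabilities from the outset, and we compare one arm with the most promising of the remaining arms. Pulling the first arm does not reorder the remaining ones (a fact also noted in [3]), so Feldman's recursion holds for any number of arms. No result of the papers cited is assumed.

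Section 2 contains the proof, and Section 3 compares it with the earlier ones.

## 2. Maximizing the probability of at least $k$ wins

For a vector of weights $x\in[0,\infty)^m$ and an integer $k$, let

$$V_n(x,k)=\max_\sigma\sum_{i=1}^m x_i\,\mathbb P_\sigma(T_n\ge k\mid \text{arm } i \text{ is the } \alpha \text{ arm}).$$

The maximum is over the finitely many policies that choose each arm as a function of the earlier pulls and results. Randomized policies are mixtures of these and do no better. When $x$ is the prior, $V_n(x,k)$ is the maximal probability of at least $k$ wins.

Let $W_jx$ be obtained from $x$ by multiplying $x_j$ by $\alpha$ and all other coordinates by $\beta$. Define $L_jx$ in the same way with $1-\alpha$ and $1-\beta$. These are the Bayes updates, without normalization, for a win and a loss on arm $j$. For a function $f$ of the state $(x,k)$, put

$$Q_jf(x,k)=f(W_jx,k-1)+f(L_jx,k).$$

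Conditioning on the result of the first game gives the optimality equation

$$V_{n+1}=\max_j Q_jV_n,\qquad V_0(x,k)=\mathbf 1\{k\le0\}\sum_i x_i. \tag{2.1}$$

Call $s_j=(\alpha-\beta)x_j$ the *score* of arm $j$. If $x$ starts as the prior and is updated as above, then it remains proportional to the posterior distribution of the $\alpha$ arm. Hence, whether $\alpha>\beta$ or $\alpha<\beta$, the policy $\pi$ pulls an arm of highest score.

Say that $f$ is *increasing* if $f(x,k)$ is nondecreasing in $s_1$ whenever $x_2,\ldots,x_m$ and $k$ are held fixed.

**Lemma 2.1.** *The linear operators $Q_1,\ldots,Q_m$ commute, and each takes increasing functions to increasing functions.*

*Proof.* Each of the maps $W_j$ and $L_j$ multiplies the coordinates of $x$ by nonnegative constants. Such maps commute, so the $Q_j$ commute. Also, raising $s_1$ cannot lower the score of arm 1 at $W_jx$ or $L_jx$, and it leaves their other coordinates unchanged. This gives the second assertion. □

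**Proposition 2.1.** *For every prior and all $m$, $k$, and $n$, the policy $\pi$ maximizes $\mathbb P(T_n\ge k)$.*

*Proof.* By (2.1), it suffices to show, for all $n\ge0$ and all states, that

$$V_{n+1}(x,k)=Q_jV_n(x,k)\quad\text{whenever arm } j \text{ has highest score at } x. \tag{2.2}$$

Let $r=r(x)$ be an arm of highest score among arms $2,\ldots,m$, and set

$$D_n(x,k)=Q_1V_n(x,k)-Q_rV_n(x,k).$$

Since $V_n$ is symmetric in $x_1,\ldots,x_m$, arms with equal weights have equal values of $Q_jV_n(x,k)$. Thus $D_n$ does not depend on how ties for $r$ are broken, and $D_n=0$ when $s_1=s_r$.

If $D_n$ is increasing, then (2.2) holds for that $n$. Indeed, $D_n\le0$ whenever $s_1\le s_r$, so arm 1 is never a better opening move than an arm of highest score. By relabelling the arms, the same is true of every other arm.

We now show by induction that $D_n$ is increasing. For $k\ne1$, the value $Q_jV_0(x,k)$ does not depend on $j$, while $Q_jV_0(x,1)=s_j+\beta\sum_i x_i$. Therefore

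$$D_0(x,k)=(s_1-s_r)\,\mathbf 1\{k=1\},$$

which is increasing.

Suppose that $D_n$ is increasing. Then (2.2) holds for $n$, so at every state the maximum in (2.1) is attained by arm 1 or arm $r(x)$. With $a^+=\max(a,0)$ and $a^-=\max(-a,0)$, this gives

$$V_{n+1}(x,k)=Q_{r(x)}V_n(x,k)+D_n^+(x,k)=Q_1V_n(x,k)+D_n^-(x,k). \tag{2.3}$$

Fix $x_2,\ldots,x_m$, and with them $r$. The maps $W_1$ and $L_1$ each multiply $x_2,\ldots,x_m$ by a common nonnegative factor, so the same $r$ serves at $W_1x$ and $L_1x$. The first expression in (2.3) therefore gives, at $(x,k)$,

$$Q_1V_{n+1}=Q_1Q_rV_n+Q_1(D_n^+).$$

The second expression is the identity of functions $V_{n+1}=Q_1V_n+D_n^-$, so

$$Q_rV_{n+1}=Q_rQ_1V_n+Q_r(D_n^-).$$

Subtracting, and using $Q_1Q_r=Q_rQ_1$, we obtain for every $x_1$ and $k$ that

$$D_{n+1}(x,k)=Q_1(D_n^+)(x,k)+Q_r(-D_n^-)(x,k). \tag{2.4}$$

Both $D_n^+$ and $-D_n^-$ are increasing, and $r$ does not depend on $x_1$. By Lemma 2.1, $D_{n+1}$ is increasing. □

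## 3. Final remarks

Propositions 2.1 and 3.1 of [3] are the cases $k\in\{1,n\}$ and $(m,k)=(2,n-1)$ of the result above. Their proofs in [3] use three inductions, case distinctions according to the posterior after a win, explicit success probabilities for particular policies, and an identity for geometric random variables. The recursion (2.4) replaces all of these. Summing over $k$ also recovers the Bernoulli case of the theorems of Feldman and Rodman.

For $m=2$, (2.4) is an unnormalized form of Feldman's recursion as extended in [5, Lemma 3.5]. That paper, which allows general reward distributions, works with the value of the myopic policy. It proves the symmetry of that value by a separate induction, derives the recursion from auxiliary policies, and then removes the normalization to prove monotonicity. Starting instead from the unnormalized optimal value makes the symmetry immediate and reduces the interchange of two pulls to the commutation of diagonal matrices. Extra arms then require only the observation that $r$ is unaffected by the weight of arm 1 or by a pull of it.

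Finally, (2.4) explains why the optimal move need not be unique. For two arms with $\alpha=0.8$, $\beta=0.3$, and $x=(p,1-p)$, it gives

$$D_1(x,1)=\tfrac12(0.9p-0.7)^+-\tfrac12(0.9p-0.2)^-.$$

So, when the goal is at least one win in two games, both opening moves are optimal exactly when $\frac29\le p\le\frac79$. This agrees with the example at the end of [3, Section 3].
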